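# A Short Convergence Proof for Externally Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the convergence of log-barrier policy gradient for externally constrained reinforcement learning (RL), in which the objective and the constraint are values of one policy in two different environments. Kazari & Dán (2026) showed that suitable step sizes lead to an approximately stationary point with high probability, although the gradient estimate is biased. Their proof rests on six results from the theory of log-barrier stochastic gradient descent. We give a direct proof that uses steps of fixed length. One perturbation estimate covers both the sampling error and the curvature of the barrier, and the resulting descent inequality also keeps the iterates away from the boundary. The proof recovers the known orders of iteration and sample complexity, and uses only calculus and a standard concentration inequality.

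## 1 Introduction

Training a team of agents against adversaries of prescribed severity leads to an unusual constrained problem. The adversary minimizes the value of the current team, while its value against a reference team must stay in a given interval. Kazari & Dán (2026) call this *externally constrained RL* and solve it by stochastic gradient descent on a log barrier. Their main convergence result, Proposition 4.2 of their paper, is the subject of this work.

Its proof has three difficulties to overcome. First, the derivative of the barrier is evaluated at an estimated value, so the gradient estimate is biased. Second, the curvature of the barrier is unbounded. Third, both effects grow near the boundary of the feasible set, so the iterates must be kept away from it. The existing proof handles these separately, through a deviation bound, a local smoothness constant estimated from confidence bounds, and a lower bound on a step size built from that constant. To do so it invokes Lemmas 1, 2, 3, 5 and 7 and Theorem 4 of Usmanova et al. (2024), as well as Lemma 6 of Papini et al. (2022).

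The proposition leaves the step sizes free, and we choose them so that every step has the same length. This brings three benefits.

(1) Sampling and moving along a step become perturbations of equal size in the same three quantities. One estimate therefore resolves the first two difficulties.

(2) The third difficulty needs no further expansion. Near the boundary, a step lowers the barrier objective by more than the original objective can change, so it must lower the barrier term.

(3) The stationarity claim turns out not to need a constraint qualification. We use one only for polynomial complexity and for identifying limit points.

**Related Work:** Log barriers, their multipliers and the passage to Karush–Kuhn–Tucker (KKT) limit points are classical (Fiacco & McCormick, 1968). So is the observation that a sublevel set stays away from the boundary. Hinder & Ye (2024) explain why this observation alone gives exponential bounds, and introduce step sizes based on local smoothness for the case of exact gradients. Usmanova et al. (2019; 2024) extend that approach to noisy oracles, and Ni & Kamgarpour (2025) apply it to constrained MDPs. These three works are the closest to ours. From them we take the stopping test and the idea that, under a uniform constraint qualification, the barrier term cannot increase near the boundary. Our contribution is the shorter derivation.

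Normalized steps go back to Shor (1985), and their descent inequality under inexact gradients is standard (e.g., Cutkosky & Mehta, 2020). Likelihood-ratio bounds on the derivatives of a value function are also standard (e.g., Papini et al., 2022). We prove the versions that we need. Recently, Jiang et al. (2026) obtained faster barrier methods by a change of coordinates, but with exact derivatives and a different update.

## 2 Model and Problem Formulation

### 2.1 Externally Constrained RL

Let MDP$_0$ and MDP$_1$ have common finite state and action sets, rewards in $[-1,1]$, and discount factor $\gamma<1$. For a policy $\rho_\psi$ with $\psi\in\mathbb R^p$, let $c(\psi)$ and $f(\psi)$ be its expected discounted returns in MDP$_0$ and MDP$_1$, respectively. The problem is

$$\min_\psi f(\psi)\quad\text{s.t.}\quad l\le c(\psi)\le h. \tag{1}$$

Put $b(t)=-\log(t-l)-\log(h-t)$. For $\lambda>0$, the barrier objective and its gradient are

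$$F(\psi)=f(\psi)+\lambda b(c(\psi)),\qquad g_\psi=\nabla f(\psi)+\lambda b'(c(\psi))\nabla c(\psi). \tag{2}$$

We call $x(\psi)=\min\{c(\psi)-l,\,h-c(\psi)\}$ the *slack*. The barrier term $b(c)=-\log\big(x(h-l-x)\big)$ is a strictly decreasing function of $x\in(0,(h-l)/2]$.

At iteration $n$, the learner forms estimates $\hat c_n,\hat u_n,\hat v_n$ of $c,\nabla f,\nabla c$ at $\psi_n$, and sets

$$\psi_{n+1}=\psi_n-\alpha_n\hat g_n,\qquad \hat g_n=\hat u_n+\lambda b'(\hat c_n)\hat v_n. \tag{3}$$

This is the update (11)–(12) of Kazari & Dán (2026), with their factor $1/(1-\gamma)$ absorbed into $\hat u_n$ and $\hat v_n$.

We use the same sampling model as their analysis. Each estimate is the average of $M$ per-episode terms, which are i.i.d. given the past. A value term is a discounted return plus a terminal value, each at most $1/(1-\gamma)$ in absolute value. A gradient term is $1/(1-\gamma)$ times an average of products $\nabla\log\rho_\psi(a|s)\,A(s,a)$, with advantages $|A|\le 2/(1-\gamma)$.

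### 2.2 Assumptions and Problem Statement

The hypotheses of their Proposition 4.2 are the following.

- **(A1)** The estimates $\hat c_n,\hat u_n,\hat v_n$ are unbiased.
- **(A2)** Each $\log\rho_\psi(a|s)$ is twice differentiable in $\psi$, with gradient norm at most $G$ and Hessian norm at most $H$.
- **(A3)** The starting point satisfies $x(\psi_0)>0$.
- **(A4)** For some $\zeta>0$, we have $\nabla c(\psi)\ne0$ whenever $0\le x(\psi)\le\zeta$.

As in the original proof, we read (A4) as a condition on all such $\psi$. That proof works with its uniform version:

- **(A4′)** For some $\zeta,q>0$, we have $\|\nabla c(\psi)\|\ge q$ whenever $0\le x(\psi)\le\zeta$.

It derives (A4′) from (A4) by the extreme value theorem. Since this step requires the set of such $\psi$ to be compact, we keep the two conditions apart and cover both.

**Definition 2.1.** *A feasible point $\psi$ is an $\eta$-KKT point of (1) if there are $\nu_l,\nu_h\ge0$ such that, at $\psi$,*

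$$\|\nabla f+(\nu_h-\nu_l)\nabla c\|\le\eta,\qquad \nu_l(c-l)\le\eta,\qquad \nu_h(h-c)\le\eta.$$

*A KKT point is a $0$-KKT point.*

Given $\epsilon>0$ and $\delta\in(0,1)$, our task is to find adaptive step sizes $\alpha_n$ and integers $N,M$ such that $\min_{n\le N}\|g_{\psi_n}\|\le\epsilon$ with probability at least $1-\delta$. We must also establish KKT convergence as $\lambda\to0$, with the same probability.

## 3 Barrier Descent with Steps of Fixed Length

### 3.1 Convergence to a Stationary Point

Define

$$L=\frac{2(1+G^2+H)}{(1-\gamma)^3},\qquad \Delta=F(\psi_0)+L+2\lambda\log(h-l).$$

All parameters are determined by a *margin* $d$, for which there are two choices:

$$d_1=(h-l)e^{-\Delta/\lambda},\qquad d_2=\min\Big\{\frac{x(\psi_0)}3,\ \frac\zeta2,\ \frac{\lambda q}{8L+4\epsilon}\Big\}. \tag{4}$$

The first is always available, and the second is available under (A4′). For either choice, set

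$$r=\min\Big\{\frac d{2L},\ \frac{\epsilon}{6L(1+2\lambda/d+8\lambda L/d^2)}\Big\},\qquad N=\Big\lceil\frac{3\Delta}{r\epsilon}\Big\rceil,\qquad M=\Big\lceil\frac8{r^2}\log\frac{6N}\delta\Big\rceil. \tag{5}$$

We run (3) for $n<N$ with

$$\alpha_n=r/\|\hat g_n\| \tag{6}$$

until the first time $\tau$ at which $\hat c_\tau\notin(l,h)$ or $\|\hat g_\tau\|\le2\epsilon/3$. From then on the iterate is kept fixed, i.e., $\alpha_n=0$.

**Proposition 3.1.** *Assume (A1)–(A3), and either take $d=d_1$, or assume (A4′) and take $d=d_2$. Then, with probability at least $1-\delta$, all iterates have slack at least $d$, the method stops at a time $\tau<N$, and $\|g_{\psi_\tau}\|\le\epsilon$. (Proof in Appendix A.1)*

The choice $d_1$ proves the stationarity claim without (A4), with bounds exponential in $1/\lambda$. For the choice $d_2$, fix the problem and let $\epsilon,\lambda\le1$. Then $d=\Theta(\lambda)$, $r=\Theta(\lambda\epsilon)$ and $\Delta=O(1)$, so

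$$N=O\Big(\frac1{\lambda\epsilon^2}\Big),\qquad M=O\Big(\frac{\log(6N/\delta)}{\lambda^2\epsilon^2}\Big).$$

These are the orders in equations (52) and (59) of Kazari & Dán (2026), the latter evaluated at slack of order $\lambda$. For $\lambda=\epsilon$ they give $O(\epsilon^{-3})$ iterations and $\tilde O(\epsilon^{-7})$ episodes, as in Usmanova et al. (2024).

### 3.2 Convergence to a KKT Point

We now let the barrier parameter vanish.

**Proposition 3.2.** *Assume (A1)–(A3), and let $\lambda_1,\lambda_2,\ldots$ be positive and tend to $0$. Let $\psi^k$ be the output of the method with barrier parameter $\lambda_k$, accuracy $\min\{\epsilon,\lambda_k\}$ and failure probability $2^{-k}\delta$. With probability at least $1-\delta$, both of the following hold.*

*(i) For every $k$, $\psi^k$ is a $\lambda_k$-KKT point of (1).*

*(ii) Under (A4), every accumulation point of $(\psi^k)$ is a KKT point of (1). In particular, if $(\psi^k)$ is bounded, its distance to the set of KKT points tends to $0$.*

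*(Proof in Appendix A.2)*

The original statement says that the output "approaches a KKT point", and refers to Usmanova et al. (2024), who measure accuracy as in Definition 2.1 and assume a bounded feasible set. Part (i) gives convergence in that measure without boundedness. Part (ii) gives convergence in parameter space with it.

Boundedness cannot simply be dropped from the second reading, because (1) may have no KKT point at all. For example, take one state and actions $(a_0,a_1)\in\{0,1\}^2$, and let MDP$_j$ pay $(1-\gamma)a_j$. For $\psi=(w_0,w_1)$, draw the two bits independently with $\Pr(a_j=1)=\sigma(w_j)$, where $\sigma$ is the logistic function. Then $c=\sigma(w_0)$ and $f=\sigma(w_1)$. With $[l,h]=[1/4,3/4]$, $\psi_0=0$ and unbiased estimates, all the assumptions hold, including (A4′) with $q=3/16$. Yet $\partial_{w_1}(f+\nu c)=\sigma'(w_1)>0$ for every $\psi$ and $\nu$.

## 4 Conclusion

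We gave a self-contained proof of the convergence guarantee for externally constrained RL. With steps of fixed length, the estimated gradient is accurate along the whole step. Feasibility, descent and a margin of order $\lambda$ then follow without any local smoothness analysis.

## References

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. In *ICML*, 2020.

A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

O. Hinder and Y. Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. *Mathematics of Operations Research*, 2024. arXiv:1807.00404.

X. Jiang, C. He, J. Li, M. Hong, and S. Zhang. LUR framework: Solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates. arXiv:2612.12556, 2026.

K. Kazari and G. Dán. Bayesian robust cooperative multi-agent reinforcement learning against unknown adversaries. In *ICLR*, 2026.

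T. Ni and M. Kamgarpour. A safe exploration approach to constrained Markov decision processes. In *AISTATS*, 2025.

M. Papini, M. Pirotta, and M. Restelli. Smoothing policies and safe policy gradients. *Machine Learning*, 111, 2022.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

I. Usmanova, A. Krause, and M. Kamgarpour. Log barriers for safe non-convex black-box optimization. arXiv:1912.09478, 2019.

I. Usmanova, Y. As, M. Kamgarpour, and A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. *Journal of Machine Learning Research*, 25(171):1–54, 2024.

## Appendix

## A Proofs

### A.1 Proof of Proposition 3.1

The following lemma contains everything we need about the two MDPs.

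**Lemma A.1.** *The functions $f,c$, their gradients, their Hessians and all per-episode terms have norm at most $L$. In particular, $f,c,\nabla f,\nabla c$ are $L$-Lipschitz.*

*Proof.* Either value function can be written as $\sum_{t\ge0}\gamma^t\sum_\omega p_\psi(\omega)R(s_t,a_t)$, where $\omega=(s_0,a_0,\dots,s_t,a_t)$ has probability $p_\psi(\omega)=\kappa(\omega)e^{\ell}$. Here $\kappa$ does not depend on $\psi$, and $\ell=\sum_{i\le t}\log\rho_\psi(a_i|s_i)$. We have

$$\nabla p_\psi=p_\psi\nabla\ell,\qquad \nabla^2p_\psi=p_\psi(\nabla\ell\,\nabla\ell^\top+\nabla^2\ell).$$

By (A2), the $t$-th term of the series and its first two derivatives therefore have norm at most $\gamma^t(t+1)^2(1+G^2+H)$. Since $\sum_t\gamma^t(t+1)^2=(1+\gamma)/(1-\gamma)^3$, we may differentiate termwise, and the sums are bounded by $L$. The per-episode terms are bounded by $2/(1-\gamma)$ or $2G/(1-\gamma)^2$, both of which are at most $L$. $\square$

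From $f\ge-L$ and $b(c)\ge-\log\big(x(h-l)\big)$, every strictly feasible $\psi$ satisfies

$$F(\psi)-F(\psi_0)\ \ge\ \lambda\log\frac{h-l}{x(\psi)}-\Delta\ >\ -\Delta. \tag{7}$$

In particular, $\Delta>0$, and $F(\psi)\le F(\psi_0)$ implies $x(\psi)\ge d_1$.

**Sampling.** We use Hoeffding's inequality for vectors (Pinelis, 1994, Theorem 3.5): the average of $M$ independent, mean-zero Euclidean random vectors of norm at most $a$ has norm at least $t$ with probability at most $2e^{-Mt^2/(2a^2)}$.

Apply it conditionally on the past, with $a=2L$ and $t=Lr$, to the three estimates at each $n<N$. By the union bound, with probability at least $1-6Ne^{-Mr^2/8}\ge1-\delta$, every one of these estimates is within $Lr$ of its target. The rest of the proof is deterministic and takes place on this event.

**One step.** Suppose that $n<N$ and $x(\psi_n)\ge d$, and let $\|y-\psi_n\|\le r$. By Lemma A.1, the estimates $\hat c_n,\hat u_n,\hat v_n$ are within $2Lr$ of $c(y),\nabla f(y),\nabla c(y)$. Moreover, both $\hat c_n$ and $c(y)$ are within $Lr\le d/2$ of $c(\psi_n)$. They thus lie in $[l+d/2,\,h-d/2]$, where $|b'|\le2/d$ and $|b''|\le8/d^2$. Hence

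$$
\begin{aligned}
\|g_y-\hat g_n\|&\le\|\nabla f(y)-\hat u_n\|+\lambda|b'(\hat c_n)|\,\|\nabla c(y)-\hat v_n\|+\lambda|b'(c(y))-b'(\hat c_n)|\,\|\nabla c(y)\|\\
&\le2Lr\Big(1+\frac{2\lambda}d+\frac{8\lambda L}{d^2}\Big)\le\frac\epsilon3.
\end{aligned}\tag{8}
$$

If the method stops at $n$, then $\|\hat g_n\|\le2\epsilon/3$, and (8) with $y=\psi_n$ gives $\|g_{\psi_n}\|\le\epsilon$. If $n<\tau$, the step has length $r$. The mean value theorem and (8) then give, for some $y$ on the step,

$$F(\psi_n)-F(\psi_{n+1})=r\Big\langle g_y,\frac{\hat g_n}{\|\hat g_n\|}\Big\rangle\ \ge\ r\Big(\|\hat g_n\|-\frac\epsilon3\Big)\ \ge\ \frac{r\epsilon}3. \tag{9}$$

**The margin.** We show by induction that $x(\psi_n)\ge d$ for all $n\le\min\{\tau,N\}$. For $n=0$ this follows from (7) or (4). Suppose that it holds up to some $n<\min\{\tau,N\}$.

If $d=d_1$, then $F(\psi_{n+1})\le F(\psi_0)$ by (9), and (7) gives $x(\psi_{n+1})\ge d$.

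Now let $d=d_2$ and write $x=x(\psi_n)$. If $x>2d$ we are done, since a step changes the slack by at most $Lr\le d/2$. Otherwise $x\le2d\le\min\{\zeta,(h-l)/3\}$, so that

$$|b'(c(\psi_n))|=\frac1x-\frac1{h-l-x}\ge\frac1{2x}\ge\frac1{4d},\qquad\text{and by (A4′),}\qquad\|g_{\psi_n}\|\ge\frac{\lambda q}{4d}-L\ge L+\epsilon.$$

By (8) and (9), the step lowers $F=f+\lambda b(c)$ by at least $Lr$. It lowers $f$ by at most $Lr$, because $f$ is $L$-Lipschitz. Thus $b(c)$ does not increase, and $x(\psi_{n+1})\ge x(\psi_n)\ge d$.

**Termination.** If the method did not stop at any $n<N$, summing (9) would give $F(\psi_N)-F(\psi_0)\le-Nr\epsilon/3\le-\Delta$, contradicting (7). So $\tau<N$, and $\|g_{\psi_\tau}\|\le\epsilon$ as shown after (8). $\square$

### A.2 Proof of Proposition 3.2

With probability at least $1-\sum_{k\ge1}2^{-k}\delta=1-\delta$, the conclusion of Proposition 3.1 holds in every run. On this event, set

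$$\nu_l^k=\frac{\lambda_k}{c(\psi^k)-l},\qquad\nu_h^k=\frac{\lambda_k}{h-c(\psi^k)}.$$

These multipliers are positive, and both products in Definition 2.1 equal $\lambda_k$. By (2),

$$\|\nabla f(\psi^k)+(\nu_h^k-\nu_l^k)\nabla c(\psi^k)\|\le\lambda_k. \tag{10}$$

This proves (i).

For (ii), let $\psi^k\to\psi^*$ along a subsequence. The point $\psi^*$ is feasible, and at most one of the two constraints is active there. The multiplier of an inactive constraint tends to $0$. If a constraint is active, then $\nabla c(\psi^*)\ne0$ by (A4), so (10) shows that its multiplier stays bounded. We may therefore pass to a further subsequence along which both multipliers converge. Taking limits in Definition 2.1 shows that $\psi^*$ is a KKT point.

Finally, if $(\psi^k)$ is bounded, every subsequence has a further subsequence converging to a KKT point. Hence the distance to the set of KKT points tends to $0$. $\square$
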